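\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\e{\mathrm{e}}
\def\rmi{\mathrm{i}}
\def\rmd{\,\mathrm{d}}
\def\eps{\varepsilon}
\def\la{\langle\lambda\rangle}
\def\Risk{\mathcal{R}_n(\eps)}
\def\W{\mathcal{W}}
\def\D{\mathcal{D}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title[Minimax estimation of the memory parameter with outliers]{Minimax rates for the estimation of the memory parameter from contaminated observations in the Gaussian semi-parametric context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine how accurately the memory parameter $d$ of a Gaussian time series, stationary or not, can be estimated when a fraction $\eps$ of the $n$ observations is replaced by arbitrary values. The short-range part of the spectrum is unknown and has smoothness $\beta$ at the origin. For $0\le d<1/2$, the minimax rate is $n^{-\beta/(2\beta+1)}+\eps^{\beta/(\beta+1/2-d)}$. The rate changes form at $d=-1/2$, $0$ and $1/2$. A small fixed fraction of outliers rules out uniformly consistent estimation exactly when $d<1/2$. At $d=1/2$ the rate is then $\eps/\log n$, and for $d>1/2$ it is $\eps/\log^2n$ up to a factor $\log\log n$. An explicit estimator, which clips long-lag differences before averaging them into wavelet coefficients, is optimal up to logarithmic factors for every $d$. It is asymptotically equivalent to the classical estimator computed from the clean data, up to almost the largest contamination level at which this is possible. The lower bounds come from new bounds on the Hamming transport distance between Gaussian processes.
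\end{abstract}
\maketitle

\section{Introduction}

The memory parameter describes the fluctuations of a time series over long stretches of time. The records from which it is estimated, such as river levels or network traffic counts, often contain gross errors. A statistic describing a long stretch involves many observations, so that a small proportion of errors can reach all the statistics that carry information on the memory. This raises two questions. How much accuracy must be lost to a given proportion of outliers, and which estimators lose no more?

We work with the $M(d)$ processes of \cite{MRT,KLM}. Write $\la=|1-\e^{-\rmi\lambda}|$ and let $\Delta$ be the difference operator. A Gaussian process $X=\{X_t\}_{t\in\mathbb Z}$ is an $M(d)$ process with generalized spectral density
\[
f(\lambda)=\la^{-2d}f^*(\lambda)
\]
if $\Delta^kX$ is stationary with spectral density $\la^{2k}f$ for every non-negative integer $k>d-1/2$. Fix $d_0<d_1$, $0<\beta\le2$ and $L>0$. Let $\mathcal M$ be the class of these processes for which $d\in[d_0,d_1]$, $f^*$ is even and non-negative, $f^*(0)>0$ and
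\[
|f^*(\lambda)-f^*(0)|\le Lf^*(0)|\lambda|^\beta,\qquad \lambda\in(-\pi,\pi).
\]
We observe an \emph{$\eps$-contamination} of $X$, that is, a random vector $Y\in\R^n$ such that
\[
\#\{1\le t\le n:\ Y_t\ne X_t\}\le\eps n .
\]
The positions and the values of the outliers may depend on $X$. The minimax error $\Risk$ is the infimum of those $r$ for which some estimator satisfies $\P(|\hat d(Y)-d|>r)\le1/4$ for all $X\in\mathcal M$ and all $\eps$-contaminations $Y$ of $X$. Without outliers the optimal rate is $n^{-\beta/(2\beta+1)}$; see \cite{GRS,Sou,MRT}.

Many robust estimators of $d$ have been proposed. The work closest to ours is that of Kouamo, L\'evy-Leduc and Moulines \cite{KLM}. They apply the median absolute deviation and the Rousseeuw--Croux estimator to the wavelet coefficients at each scale. They prove central limit theorems for clean data, and examine the effect of outliers numerically. Other proposals rely on quantiles of discrete variations \cite{Coe}, robust autocovariances \cite{FRC}, the M-periodogram \cite{RLT}, M-estimators of the wavelet variance \cite{MP} or regularized log-energies \cite{LV}. They too are supported by limit theory for the clean model, influence functions or simulations. Guarantees are available for structured perturbations, such as added white noise \cite{HMS} or level shifts \cite{McP}. For arbitrary outliers in the semi-parametric model, we know of no previous minimax result.

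The difficulty can be seen by counting. At time scale $m$ there are about $n/m$ wavelet coefficients, and each outlier alters a few of them. A proportion $\eps$ of bad observations can thus produce a proportion $\eps m$ of bad coefficients. Balancing this against the bias $m^{-\beta}$ gives the error $\eps^{\beta/(\beta+1)}$.

We show that this exponent is optimal only when $d_0\le-1/2$. The contribution of the outliers to $\Risk$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{ccccc}
\hline
$d_0<-\frac12$&$-\frac12<d_0<0$&$0\le d_0<\frac12$&$d_0=\frac12$&$d_0>\frac12$\\
\hline
$\eps^{\frac{\beta}{\beta+1}}$&$\big(\eps\sqrt{\log(1/\eps)}\big)^{\frac{\beta}{\beta+1/2-d_0}}$&$\eps^{\frac{\beta}{\beta+1/2-d_0}}$&$\eps/\log n$&$\eps/\log^2n$\\
\hline
\end{tabular}
\end{center}
The first four entries are exact up to constants, and the last one up to a factor $\log\log n$. The last two assume that $\eps$ exceeds the clean rate by a power of $n$. At $d_0=-1/2$ our bounds differ by a power of $\log(1/\eps)$.

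We build on several earlier ideas. Cleaning the data before a spectral or wavelet analysis goes back to \cite{KMT,BDGM}. The two spectra in our lower bounds are of the type used in \cite{GRS}. For independent observations, the effect of contamination is governed by the total variation distance \cite{DL,CGR}. Here this role is played by Ornstein's Hamming transport distance \cite{Orn}, relatives of which appear in robust statistics in \cite{PG,LPRT}. Our main tool, Theorem~\ref{th:coupling}, bounds this distance for fractional Gaussian processes.

Section~\ref{sec:def} introduces the wavelet coefficients and the clipped estimator. The results are stated in Section~\ref{sec:res} and proved in Section~\ref{sec:proofs}, with the help of three lemmas collected in Section~\ref{sec:lem}.

\section{Definition of the clipped wavelet estimator of $d$}\label{sec:def}

We write $\int g$ for $(2\pi)^{-1}\int_{-\pi}^\pi g(\lambda)\rmd\lambda$. Spectral densities, convolutions and $\mathrm L^p$ norms on the circle refer to this normalized measure. For a sequence $a$, we put $\hat a(\lambda)=\sum_ta_t\e^{-\rmi t\lambda}$ and denote by $\|a\|_0$ the number of its non-zero terms. Constants $c,C$, and those implied by $\asymp$, may depend on $d_0,d_1,\beta,L$ and on the parameters $K$ and $\gamma$ introduced below. Throughout, $n$ is large and $1/n\le\eps\le\eps_0$, where $\eps_0$ is a small enough constant.

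\subsection{The wavelet setting}
Fix an integer $K\ge\max(|d_0|,|d_1|)+2$. Let $a^{(\ell)}$ be the $K$-fold convolution of the uniform law on $\{0,\dots,\ell-1\}$. Its terms lie in $[0,1/\ell]$ and add up to one. For $1\le\ell\le m$, define
\[
D^m_t(x)=\sum_{i=0}^K(-1)^i\binom Kix_{t+im},\qquad W^{m,\ell}_t(x)=\sum_ua^{(\ell)}_uD^m_{t+u}(x).
\]
For $\ell=m$ these are undecimated spline wavelet coefficients with $K$ vanishing moments. They are available for $1\le t\le N=n-2Km$. We only use them for $m\le n/(4K)$, so that $N\ge n/2$.

The sequences $D^m(X)$ and $W^{m,\ell}(X)$ are centered and stationary. Denote their variances by $s_m^2$ and $\sigma^2_{m,\ell}$, and put $\sigma_m=\sigma_{m,m}$. Let
\[
\nu_d(m)=\Big(\int_1^{2m}y^{-2d}\rmd y\Big)^{1/2}.
\]
This quantity decreases with $d$. Its order is $m^{1/2-d}$ for $d<1/2$, $\sqrt{\log 2m}$ for $d=1/2$, and $1$ for $d>1/2$. By Lemma~\ref{lem:var},
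\begin{equation}\label{eq:scale}
\tfrac12+\log_2(\sigma_{2m}/\sigma_m)=d+O(m^{-\beta}),\qquad s_m/\sigma_m\asymp\nu_d(m).
\end{equation}

\subsection{Definition of the estimator}
An outlier alters at most $K+1$ of the differences $D^m_t$, whatever the value of $m$. We therefore limit its size at this stage, before averaging spreads it. Let $\Phi$ be the distribution function of a standard Gaussian variable $Z$, and set
\[
\hat s_m=\operatorname*{med}_{t\le N}|D^m_t(Y)|\,/\,\Phi^{-1}(3/4),\qquad A=4\sqrt{\log(1/\eps)}.
\]
Let $\tilde D_t$ be the projection of $D^m_t(Y)$ onto $[-A\hat s_m,A\hat s_m]$, and let $\tilde W_t=\sum_ua_u^{(m)}\tilde D_{t+u}$. For $B\ge1$, consider Huber's score \cite{Hub}, $\chi(x)=\min(x^2,B^2)-\E\min(Z^2,B^2)$. We define
\begin{equation}\label{eq:est}
\hat\sigma_m=\inf\Big\{\sigma>0:\ \sum_{t\le N}\chi(\tilde W_t/\sigma)\le0\Big\},\qquad
\hat d_m=\tfrac12+\log_2(\hat\sigma_{2m}/\hat\sigma_m).
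\end{equation}
Here and below, an estimator takes an arbitrary value when its formula is undefined.

\section{Asymptotic properties and minimax rates}\label{sec:res}

We write $U=O_P(r)$ if, for each $p>0$, there is a constant $C_p$ such that $\P(|U|>C_pr)\le p$ whenever $r\le1/C_p$, uniformly over $\mathcal M$ and over all $\eps$-contaminations.

\subsection{Properties of the scale spectrum estimators}
Put
\[
\eta_m=\eps\min\big\{m,\ \nu_d(m)\sqrt{\log(1/\eps)}\big\}.
\]

\begin{proposition}\label{pr:clip}
The estimators \eqref{eq:est} satisfy
\[
\hat\sigma_m/\sigma_m-1=O_P\big(\sqrt{m/n}+B^2\eta_m\big),\qquad
\hat d_m-d=O_P\big(m^{-\beta}+\sqrt{m/n}+B^2\eta_m\big).
\]
\end{proposition}

For non-negative $d$, a second step removes the logarithm.

\begin{proposition}\label{pr:sharp}
Assume that $d_0\ge0$.
\begin{enumerate}
\item[(a)] There is an estimator $\check\sigma^2_{m,\ell}$ with $(\check\sigma^2_{m,\ell}-\sigma^2_{m,\ell})/s_m^2=O_P(\sqrt{m/n}+\eps)$.
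\item[(b)] There is an estimator $\check\sigma_m$ with $\check\sigma_m/\sigma_m-1=O_P(\sqrt{m/n}+\eps\nu_d(m))$, under the additional condition $\eta_m\le1/C_p$.
\end{enumerate}
\end{proposition}

\subsection{Minimax rates for the memory parameter}
The next two theorems are our main results.

\begin{theorem}\label{th:stat}
Assume that $d_0<1/2$ and let
\[
\rho(\eps)=\begin{cases}
\eps^{\beta/(\beta+1)}&\text{if }d_0\le-1/2,\\
\big(\eps\sqrt{\log(1/\eps)}\big)^{\beta/(\beta+1/2-d_0)}&\text{if }-1/2<d_0<0,\\
\eps^{\beta/(\beta+1/2-d_0)}&\text{if }0\le d_0<1/2.
\end{cases}
\]
If $d_0\ne-1/2$, then
\[
\Risk\asymp n^{-\beta/(2\beta+1)}+\rho(\eps).
\]
If $d_0=-1/2$, the upper bound still holds, and the lower bound holds with $\rho(\eps)$ replaced by $(\eps/\sqrt{\log(1/\eps)})^{\beta/(\beta+1)}$.
\end{theorem}

\begin{theorem}\label{th:nonstat}
Assume that $d_0\ge1/2$ and fix $0<\gamma<\beta/(2\beta+1)$. For $n^{-\gamma}\le\eps\le\eps_0$,
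\begin{gather*}
\Risk\asymp\frac{\eps}{\log n}\qquad\text{if }d_0=1/2,\\
c\,\frac{\eps}{\log^2n}\le\Risk\le C\,\frac{\eps\log\log n}{\log^2n}\qquad\text{if }d_0>1/2.
\end{gather*}
If instead $\eps\,\nu_{d_0}(n)\le n^{-\beta/(2\beta+1)}$, then $\Risk\asymp n^{-\beta/(2\beta+1)}$.
\end{theorem}

\begin{remark}\label{rem:number}
Let $\bar d$ be the projection of $d_0$ onto $[-1/2,1/2]$. In terms of powers of $n$, the largest number of outliers compatible with the clean rate is $n^{1/2+\bar d/(2\beta+1)}$. Take $\beta=2$ and $d_0=0.4$, which is close to the value found for the Nile data in \cite{KLM}. The counting argument of the introduction gives the error $\eps^{2/3}$ and allows $n^{0.4}$ outliers. The optimal figures are $\eps^{20/21}$ and $n^{0.58}$.
\end{remark}

\begin{remark}\label{rem:random}
For $0\le d_0<1/2$, the exponent of $\eps$ is not due to a hostile choice of positions. Suppose that each observation is replaced with probability $\eps$, independently of the others and of $X$, while the replacement values remain arbitrary. The minimax error is then still at least $c(\eps/\sqrt{\log n})^{\beta/(\beta+1/2-d_0)}$.
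\end{remark}

\begin{remark}
All our estimators use $\eps$ and the parameters of $\mathcal M$; we do not study adaptation. The estimator behind the bound $\eps\log\log n/\log^2n$ is defined by an exhaustive search and, unlike $\hat d_m$, is not meant for computation.
\end{remark}

\subsection{Efficiency of the clipped estimator}
Let $\hat d^{\,\mathrm{CL}}_m(X)$ be the classical estimator computed from the \emph{unobserved clean} series. It is obtained by replacing $\hat\sigma^2_m$ in \eqref{eq:est} with $\hat\sigma^2_{\mathrm{CL},m}=N^{-1}\sum_{t\le N}W^{m,m}_t(X)^2$.

\begin{theorem}\label{th:eff}
Let $m$, $\eps$ and $B$ depend on $n$ in such a way that $m/n\to0$, $B\to\infty$ and $B^2\eta_m=o(\sqrt{m/n})$. Then $\sqrt{n/m}\,\{\hat d_m(Y)-\hat d^{\,\mathrm{CL}}_m(X)\}\to0$ in probability.
\end{theorem}

Any limit law of the classical estimator at the rate $\sqrt{n/m}$ thus carries over to $\hat d_m$, with the same variance. For $m\asymp n^{1/(2\beta+1)}$, the condition allows the number of outliers given in Remark~\ref{rem:number}, up to a logarithmic factor. In comparison, the relative efficiencies reported in \cite{KLM} for clean data lie between $0.36$ and $0.79$.

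\section{Proofs}\label{sec:proofs}

We first bound the number of coordinates that must be changed to turn one Gaussian process into another. Fix $d$, put $f_0=\la^{-2d}$, and let $k$ be the smallest non-negative integer larger than $d-1/2$. Let $\mathcal P$ be the space of polynomials of degree less than $k$, with $\mathcal P=\{0\}$ if $k=0$. Call $f$ \emph{admissible} if it is even, $f\ge f_0$ and $\int\la^{2k}f<\infty$. Let $P_f$ be the law in $\R^n/\mathcal P$ of $(X_1,\dots,X_n)$ when $\Delta^kX$ is centered, stationary and Gaussian with spectral density $\la^{2k}f$. Define
\[
\W(f,f')=\frac1n\inf\ \E\min_{Q\in\mathcal P}\|X-X'-Q\|_0,
\]
where the infimum is over the couplings of $P_f$ and $P_{f'}$. It satisfies the triangle inequality.

\begin{theorem}\label{th:coupling}
Let $f$ be admissible, $m\ge4$ an integer, and $q\ge0$ a bounded even function. The following bounds hold with a constant $C$ depending only on $d$.
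\begin{enumerate}
\item[(a)] Let $d\ne1/2$. If $q\le\mu m^{2d}$ and $q$ vanishes outside $\{1/(2m)<\la\le1/m\}$, then $\W(f,f+q)\le C\mu\,\omega_d(m)$, where
\[
\omega_d(m)=\begin{cases}
m^{-1}&\text{if }d<-1/2,\\
m^{-1}\sqrt{\log m}&\text{if }d=-1/2,\\
m^{d-1/2}/\sqrt{\log m}&\text{if }-1/2<d<0,\\
m^{d-1/2}&\text{if }0\le d<1/2,\\
1&\text{if }d>1/2.
\end{cases}
\]
\item[(b)] Let $d=1/2$. If $m\le n$ is a power of $4$ and $q$ vanishes outside $\{\la\le1/m\}$, then $\W(f,f+q)\le C(\int q^2/f_0)^{1/2}/\sqrt{\log m}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:coupling}]
For a lower semi-continuous metric on a Polish space, the optimal transport cost is attained and equals the supremum of the differences of expectations of $1$-Lipschitz functions \cite[Theorems 1.3 and 1.14]{Vil}. Our metric is lower semi-continuous, since its balls are finite unions of affine subspaces. We must therefore bound $\E_{f+q}F-\E_fF$ for functions $F$ which are invariant under $\mathcal P$ and satisfy $|F(x)-F(y)|\le\|x-y\|_0$. Convolution with a narrow Gaussian kernel preserves both properties, and the laws involved have densities. We may thus assume that $F$ is smooth with bounded derivatives. We view $F$ as a function on $\R^{\mathbb Z}$ depending only on the coordinates $1,\dots,n$.

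Gaussian interpolation gives
\[
\E_{f+q}F-\E_fF=\frac12\int_0^1\D_{f+sq}(q)\rmd s,\qquad
\D_f(q)=\sum_{t,u}\Big(\int q\,\e^{\rmi(t-u)\lambda}\Big)\E_f\,\partial_t\partial_uF .
\]
Since $f+sq$ is admissible, it suffices to bound $\D_f(q)/n$ for every admissible $f$.

Let $b$ be a real square-summable sequence with $\|b\|_f^2=\int|\hat b|^2/f<\infty$. The spectral representation of $\Delta^kX$ provides a centered variable $\xi(b)$, linear in $b$ and jointly Gaussian with $X$, with variance $\|b\|_f^2$ and such that $\E[\xi(b)\Delta^kX_t]=\Delta^kb_t$. Let $\partial_b$ denote the derivative in the direction $b$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E\,\partial_bF=\E[\xi(b)F],\qquad
\E\,\partial_a\partial_bF=\E\big[\{\xi(a)\xi(b)-\E\,\xi(a)\xi(b)\}F\big].
\end{equation}
Write $b^v$ for the translate $b_{\cdot-v}$ and $e_t$ for the $t$-th unit sequence. If $q=\hat a\,\overline{\hat b}$ with $a$ finitely supported, then
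\begin{equation}\label{eq:factor}
\D_f(q)=\sum_{v\in\mathbb Z}\E\,\partial_{a^v}\partial_{b^v}F .
\end{equation}

\medskip\noindent
1) \emph{The cases $d\le-1/2$, $0\le d<1/2$ and $d>1/2$.}
Let $X'=X-\xi(a)a/\|a\|_f^2$. The variable $\xi(a)$ is independent of the pair formed by $X'$ modulo $\mathcal P$ and the component of $\xi(b)$ orthogonal to $\xi(a)$. Hence the last expectation in \eqref{eq:ibp} vanishes when $F(X)$ is replaced by $F(X')$. Moreover, $|F(X)-F(X')|$ is at most the number of points of $\{1,\dots,n\}$ in the support of $a$. Summing over the translates in \eqref{eq:factor}, we get
\begin{equation}\label{eq:basic}
|\D_f(q)|\le2n\,\|a\|_0\,\|a\|_{f_0}\|b\|_{f_0}.
\end{equation}
We choose $a$ such that $|\hat a|\ge c$ on the support of $q$, and define $b$ by $q=\hat a\,\overline{\hat b}$, with $\hat b=0$ outside this support. Then $\|b\|_{f_0}\le C\mu m^{d-1/2}$. With $K=\lceil|d|\rceil+2$, the choices are as follows.
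\begin{itemize}
\item If $0\le d<1/2$, take $a=e_0$. Then $\|a\|_0\|a\|_{f_0}\le C$.
\item If $d>1/2$, take $a=a^{(m)}$. Then $\|a\|_0\le Km$ and $|\hat a|\le C(1+m|\lambda|)^{-K}$, so that $\|a\|_{f_0}\le Cm^{-d-1/2}$.
\item If $d\le-1/2$, take $\hat a=(1-\e^{-\rmi m\lambda})^K$. Then $\|a\|_0=K+1$ and $\|a\|_{f_0}^2\le C\int\min(1,m|\lambda|)^{2K}|\lambda|^{2d}$. This is $O(m^{-2d-1})$ if $d<-1/2$ and $O(\log m)$ if $d=-1/2$.
\end{itemize}
In each case \eqref{eq:basic} is the required bound.

\medskip\noindent
2) \emph{The case $-1/2<d<0$.}
We gain a factor $\sqrt{\log m}$ by replacing one derivative with a difference of large step $h$. The sequence $\xi_t=\xi(e_t)$ is stationary with spectral density $1/f$. Let $r_t$ be its covariance function; then $r_0\le\int1/f_0\le C$. Put
\[
S(x)=h^{-1}\e^{-h^2r_0/2}\sinh(hx),\qquad Q(x)=x-S(x).
\]
Suppose for the moment that $q=\hat b$ is any real even trigonometric polynomial. Since $\E\,\partial_t\partial_uF=\E[\xi_t\partial_uF]$ for all $t,u\in\mathbb Z$,
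\begin{equation}\label{eq:split}
\D_f(q)=\sum_{t\in\mathbb Z}\E[S(\xi_t)\,\partial_{b^t}F]+\sum_{u=1}^n\E[U_u\,\partial_uF],\qquad U_u=\sum_tb_{t-u}Q(\xi_t).
\end{equation}
Weighting by $\exp(\pm h\xi_t-h^2r_0/2)$ shifts $X$ by $\pm he_t$. Together with \eqref{eq:ibp}, this gives
\[
\E[S(\xi_t)\,\partial_{b^t}F]=\frac1{2h}\,\E\big[\xi(b^t)\{F(X+he_t)-F(X-he_t)\}\big].
\]
This vanishes unless $1\le t\le n$, and its modulus is at most $\|b\|_{f_0}/(2h)$.

For the second sum in \eqref{eq:split}, let $U_u'=\sum_tb_{t-u}r_{t-u}Q'(\xi_t)$. Integration by parts gives $\E[U_u\partial_uF]=\E[(\xi_uU_u-U_u')F]$. The right-hand side vanishes if $F$ is replaced by a function which does not depend on $x_u$. Subtracting $F(X-X_ue_u)$, we obtain $|\E[U_u\partial_uF]|\le\E|\xi_uU_u-U_u'|$. Next,
\[
\E\,Q(\xi_0)Q(\xi_t)=h^{-2}\sinh(h^2r_t)-r_t,\qquad \E\,Q'(\xi_0)Q'(\xi_t)=\cosh(h^2r_t)-1,
\]
and $(\sum_tx_tr_{t-u})^2\le r_0\sum_{t,t'}x_tx_{t'}r_{t-t'}$ for all real $x_t$. Consequently,
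\[
\E U_u^2+\E U_u'^2\le C\sum_{p\ge3}\frac{h^{2p-2}}{(p-1)!}\,I_p,\qquad
I_p=\sum_{t,t'}b_tb_{t'}r_{t-t'}^p=\int q^2\,(1/f)^{\star p}.
\]
Choose $\varrho$ with $\max(0,4|d|-1)<\varrho<2|d|$. Then $1/f_0\in\mathrm L^{2/(1+\varrho)}$, and Young's inequality gives $\|(1/f)^{\star p}\|_{1/\varrho}\le C^p$ for $p\ge2$. By H\"older's inequality, $I_p\le C^p\|q^2\|_{1/(1-\varrho)}$. We have shown that
\[
|\D_f(q)|\le Cn\Big\{h^{-1}\Big(\int q^2/f_0\Big)^{1/2}+\e^{Ch^2}\|q^2\|^{1/2}_{1/(1-\varrho)}\Big\}.
\]
This extends to bounded even $q$ by applying dominated convergence to the Fej\'er means. For the function $q$ of the theorem, the braces are at most
\[
C\mu m^{d-1/2}\big\{h^{-1}+\e^{Ch^2}m^{-(|d|-\varrho/2)}\big\}.
\]
It remains to take $h=c\sqrt{\log m}$ with $c$ small.

\medskip\noindent
3) \emph{The case $d=1/2$.}
Let $a_t=(1-|t-m|/m)_+$. Since $|\hat a|\ge cm$ on the support of $q$, we can write $q=\hat a\,\overline{\hat b}$ with $\|b\|_{f_0}\le Cm^{-1}(\int q^2/f_0)^{1/2}$. Write $X=X'+X''$, where the two terms are independent with generalized spectral density $f/2$, and let $G(y)=\E F(y+X'')$.

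Fix $v$. By the covariance bound in Lemma~\ref{lem:shift}, $X''$ is distributed, modulo constants, as the sum of the translate $Z^v$ of the vector in that lemma and an independent Gaussian vector. The lemma then gives $\sup_y|\partial_{a^v}G(y)|\le Cm/\sqrt{\log m}$. Applying the first identity in \eqref{eq:ibp} to $X'$, we get
\[
|\E\,\partial_{a^v}\partial_{b^v}F(X)|=|\E\,\partial_{b^v}\partial_{a^v}G(X')|\le C\|b\|_{f_0}\,m/\sqrt{\log m}.
\]
At most $n+2m\le3n$ terms in \eqref{eq:factor} are non-zero, and (b) follows.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{th:stat} and \ref{th:nonstat}]
We use the preceding notation with $d=d_0$. Fix $0<\alpha<\min(1/2,k+1/2-d)$. For $m\ge4$ and $0<\delta\le cm^{-\beta}$, let
\[
f_1=f_0(1+g),\qquad g=\big((m\la)^{-2\delta}-1\big)_+ .
\]
Then $f_1=\la^{-2(d+\delta)}f_1^*$ with $f_1^*=m^{-2\delta}\max(1,m\la)^{2\delta}$. We have $x^s-1\le(s/t)x^t$ for $x\ge1$ and $0<s\le t$. With $t=\beta$, this shows that $f_1$ corresponds to a member of $\mathcal M$ if $c$ is small. With $t=\alpha$, it gives
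\begin{equation}\label{eq:g}
0\le g\le C\delta(m\la)^{-\alpha}\,\mathbf 1\{\la\le1/m\}.
\end{equation}
For $M\ge m$, let $f^M=f_0(1+g\mathbf 1\{\la>1/M\})$. We claim that $\Risk\ge\delta/2$ as soon as
\begin{equation}\label{eq:two}
\W(f_0,f^M)\le\eps/8\quad\text{and}\quad \mathrm{TV}(P_{f^M},P_{f_1})\le1/8 .
\end{equation}
Let $X^0$ and $X^1$ be centered with generalized spectral densities $f_0$ and $f_1$, and equal to zero at times $1,\dots,k$. By \eqref{eq:two} and Markov's inequality, they can be coupled with a random $Q\in\mathcal P$ so that $\|X^0-X^1-Q\|_0\le\eps n$ with probability at least $3/4$. Let $\Pi\in\mathcal P$ be an independent polynomial with i.i.d.\ $\mathcal N(0,T^2)$ coefficients. Both $X^0+\Pi$ and $X^1+\Pi$ belong to $\mathcal M$. Put $Y=X^1+Q+\Pi$ on the above event and $Y=X^0+\Pi$ otherwise. Then $Y$ is an $\eps$-contamination of $X^0+\Pi$. As $T\to\infty$, its law is within $1/4+o(1)$ in total variation of that of $X^1+\Pi$. An estimator with error less than $\delta/2$, with probability $3/4$ in both cases, would force this distance to be at least $1/2$. The claim follows. We now verify \eqref{eq:two} in three situations.

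\smallskip\noindent
a) \emph{The clean rate.} Take $M=m=\lceil n^{1/(2\beta+1)}\rceil$ and $\delta=cm^{-\beta}$, so that $f^M=f_0$. By Lemma~\ref{lem:tv} and \eqref{eq:g}, the squared total variation is at most $Cn\delta^2/m\le Cc^2$. Thus $\Risk\ge cn^{-\beta/(2\beta+1)}$ for every $d_0$.

\smallskip\noindent
b) \emph{The case $d<1/2$.} Split $f^M-f_0$ into octaves. Theorem~\ref{th:coupling}(a) and \eqref{eq:g} give
\[
\W(f_0,f^M)\le C\delta\sum_{j\ge0}2^{j\alpha}\omega_d(2^jm)\le C\delta\,\omega_d(m).
\]
The total variation in \eqref{eq:two} tends to $0$ as $M\to\infty$, by Lemma~\ref{lem:tv}. Let $\rho$ be the contamination term in the claimed lower bound, and take $m=\lceil4\rho^{-1/\beta}\rceil$ and $\delta=cm^{-\beta}\asymp\rho$. In every case $m^{-\beta}\omega_d(m)\asymp\eps$, so \eqref{eq:two} holds for small $c$.

\smallskip\noindent
c) \emph{The case $d\ge1/2$.} Take $m=4$, $M=n$ and $\delta\le c/\log n$. For $\la\le1/n$ we have $g\le C\delta(\log n)(n\la)^{-\alpha}$. Lemma~\ref{lem:tv} then bounds the total variation by $C\delta\log n\le1/8$. For $1/n<\la\le1/4$ we have $g\le C\delta\log(1/\la)$.

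If $d>1/2$, summing Theorem~\ref{th:coupling}(a) over the octaves gives $\W(f_0,f^n)\le C\delta\log^2n$, and we take $\delta=c\eps/\log^2n$.

If $d=1/2$, let $m_i=4^{2^i}$ for $i\ge0$, and let $q_i$ be the restriction of $f^n-f_0$ to $\{m_i^{-2}<\la\le m_i^{-1}\}$. Then $\int q_i^2/f_0\le C\delta^2\log^3m_i$. Theorem~\ref{th:coupling}(b) gives
\[
\W(f_0,f^n)\le C\delta\sum_{i:\,m_i\le n}\log m_i\le C\delta\log n,
\]
and we take $\delta=c\eps/\log n$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:random}]
Here $f_0\ge1/2$. For $i=0,1$, write $X^i$ as the sum of a white noise of variance $1/4$ and an independent process $U^i$ with spectral density $f_i-1/4$. Construct $U^0$ and $U^1$ by filtering one white noise with the square roots of their spectral densities. Then $\Var(U^1_t-U^0_t)\le\int g^2f_0\le C\delta^2m^{2d-1}$. Take $m\asymp(\eps/\sqrt{\log n})^{-1/(\beta+1/2-d)}$ and $\delta=cm^{-\beta}$.

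With probability at least $3/4$, the conditional laws $P_t^0,P_t^1$ of $X^0_t,X^1_t$ given $(U^0,U^1)$ are within $\eps$ in total variation for all $t\le n$. On this event, $(1-\eps)\max(P^0_t,P^1_t)$ has mass at most one. Hence there are laws $Q^0_t,Q^1_t$ with $(1-\eps)P^0_t+\eps Q^0_t=(1-\eps)P^1_t+\eps Q^1_t$. Drawing the outliers from them gives two laws for $Y$ at total variation distance at most $1/4$, and we conclude as before.
\end{proof}

For the upper bounds we use the Gaussian Poincar\'e and concentration inequalities \cite[Theorems 3.20 and 5.6]{BLM}. If the covariance of a Gaussian vector $z$ has operator norm at most $S$, then
\begin{equation}\label{eq:poincare}
\Var\,G(z)\le S\,\E|\nabla G(z)|^2,\qquad \P(|G(z)-\E G(z)|>x)\le2\e^{-x^2/(2S)},
\end{equation}
where the second bound is for $1$-Lipschitz $G$. For a segment of a stationary sequence, $S$ may be taken to be the supremum of the spectral density.

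\begin{proof}[Proof of Proposition~\ref{pr:clip}]
Write $D_t=D^m_t(X)$, $W_t=W^{m,m}_t(X)$ and $z_0=\Phi^{-1}(3/4)$. The proportion of $t\le N$ with $|D_t|\le z_0s_m/2$ is at most the average of a fixed Lipschitz function of $D_t/s_m$ with mean less than $1/2$. The same holds for the proportion with $|D_t|\ge2z_0s_m$. By \eqref{eq:poincare} and Lemma~\ref{lem:var}, these averages have variance $O(m/n)$. The outliers change each proportion by at most $2(K+1)\eps$. Hence
\begin{equation}\label{eq:pilot}
\P(s_m/2\le\hat s_m\le2s_m)\ge1-Cm/n .
\end{equation}
Let $T=\{t:D^m_t(Y)\ne D_t\}$ and $T'=\{t:|D_t|>As_m/2\}$. Then $|T|\le(K+1)\eps n$ and $\P(t\in T')\le\eps^2$. On the event in \eqref{eq:pilot},
\[
|\tilde D_t-D_t|\le3As_m\mathbf 1\{t\in T\cup T'\}+|D_t|\mathbf 1\{t\in T'\}.
\]
The sum over $t$ of the right-hand side has expectation at most $CAs_m\eps n$. This sum bounds $\sum_t|\tilde W_t-W_t|$. Also, $\tilde W_t\ne W_t$ for at most $Km|T\cup T'|$ values of $t$.

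Let $\Psi(\sigma)$ and $\tilde\Psi(\sigma)$ be the averages of $\chi(W_t/\sigma)$ and $\chi(\tilde W_t/\sigma)$ over $t\le N$. The function $\chi$ is $2B$-Lipschitz and has oscillation $B^2$. In view of \eqref{eq:scale}, we thus have, on the event in \eqref{eq:pilot},
\begin{equation}\label{eq:psi}
\sup_{\sigma\ge\sigma_m/2}|\tilde\Psi(\sigma)-\Psi(\sigma)|=O_P(B^2\eta_m).
\end{equation}
For $|x|\le\log2$, we have $\Var\,\Psi(\sigma_m\e^x)\le Cm/n$ by \eqref{eq:poincare}, since $|\chi'(y)|\le2|y|$. The function $x\mapsto\E\Psi(\sigma_m\e^x)$ vanishes at $0$, and its derivative is at most $-c$ on this range, uniformly in $B\ge1$. As $\tilde\Psi$ is non-increasing, evaluating it at $x=\pm C_p(\sqrt{m/n}+B^2\eta_m)$ proves the first assertion. The second follows from \eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
Let $\bar s$ be the smallest power of two not less than $2\hat s_m$. For part (b), define $\bar\sigma$ in the same way from $\hat\sigma_m$, computed with $B=1$. By \eqref{eq:pilot} and Proposition~\ref{pr:clip}, we may restrict attention to $\bar s/s_m\in[1,8]$ and $\bar\sigma/\sigma_m\in[1,8]$. Each then has at most four possible values. By a union bound, we may treat them as deterministic.

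\smallskip\noindent
(a) Let $z_t=D_t^m(X)/\bar s$ and $\Sigma_i=\E z_0z_i$, and let $\Sigma$ be the corresponding Toeplitz matrix of size $Km$. We have $\Sigma_0\le1$. Since $d\ge0$, Lemma~\ref{lem:var} bounds the spectral density of $z$ by $Cm/\nu_d(m)^2$. Put
\[
c_i=\E[\sin z_0\sin z_i]=\e^{-\Sigma_0}\sinh\Sigma_i .
\]
On the range $|\Sigma_i|\le\Sigma_0\le1$, the covariance $\Sigma_i=\operatorname{arsinh}(c_i/\sqrt{1-2c_0})$ is a Lipschitz function of $(c_0,c_i)$. Extend it to a Lipschitz function on $\R^2$. Define $\hat\Sigma_i$ by substituting the empirical versions of $c_0$ and $c_i$, computed from $Y$ over $t\le N$. The outliers move these averages by $O(\eps)$, so \eqref{eq:poincare} gives
\begin{equation}\label{eq:entry}
\E(\hat\Sigma_i-\Sigma_i)^2\le C\Big(\eps^2+\frac{m}{n\,\nu_d(m)^2}\Big),\qquad0\le i<Km .
\end{equation}
With $a=a^{(\ell)}$ we have $\sigma^2_{m,\ell}=\bar s^2a^T\Sigma a$. Since $a$ is a probability vector, $\check\sigma^2_{m,\ell}=\bar s^2a^T\hat\Sigma a$ satisfies (a).

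\smallskip\noindent
(b) Let $a=a^{(m)}$ and $\theta=c\bar s/\bar\sigma\asymp\nu_d(m)$. Let $\mathcal S$ be the compact convex set of positive semi-definite Toeplitz matrices of size $Km$ with diagonal at most $1$ and operator norm at most $m/\theta^2$. For small $c$, it contains $\Sigma$. For $z\sim\mathcal N(0,\Sigma')$ with $\Sigma'\in\mathcal S$, put
\[
V=\sum_ua_u\sin z_u,\qquad\Gamma(\Sigma')=\E\cos(\theta V).
\]
By \eqref{eq:poincare}, $\theta^2\E V^2\le1$, and hence $\Gamma\ge1/2$ on $\mathcal S$. Let $\hat\Gamma$ be the average over $t\le N$ of $\cos\{\theta\sum_ua_u\sin(D^m_{t+u}(Y)/\bar s)\}$. As a function of any one normalized difference, it has oscillation at most $2\theta/N$ and derivative at most $\theta/N$. Therefore
\begin{equation}\label{eq:Gamma}
\E\{\hat\Gamma-\Gamma(\Sigma)\}^2\le C(\eps^2\theta^2+m/n).
\end{equation}
For a symmetric Toeplitz matrix $E$, let $[E]=|E_0|+(m^{-1}\sum_{0\le i<Km}E_i^2)^{1/2}$. Let $\check\Sigma$ minimize $|\Gamma(\Sigma')-\hat\Gamma|+\theta[\Sigma'-\hat\Sigma]$ over $\mathcal S$. Put $\check\sigma_m^2=\bar s^2a^T\check\Sigma a$ and $E=\check\Sigma-\Sigma$. By \eqref{eq:entry} and \eqref{eq:Gamma},
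\begin{equation}\label{eq:fit}
|\Gamma(\check\Sigma)-\Gamma(\Sigma)|+\theta[E]=O_P(\sqrt{m/n}+\eps\theta).
\end{equation}
For $z\sim\mathcal N(0,\Sigma+xE)$, Gaussian interpolation gives
\[
\frac{\rmd}{\rmd x}\Gamma(\Sigma+xE)=-\frac{\theta^2}2\,\E\Big[\cos(\theta V)\sum_{u,v}E_{u-v}a_ua_v\cos z_u\cos z_v\Big]+\frac{E_0}2\,\E[\theta V\sin(\theta V)].
\]
The last term is at most $[E]$ in modulus. Let $\mu_x=\E\cos z_0\ge\e^{-1/2}$. For each $u$, \eqref{eq:poincare} yields
\[
\E\Big|\sum_vE_{u-v}a_v(\cos z_v-\mu_x)\Big|\le\frac{\sqrt m}{\theta}\Big(\sum_vE_{u-v}^2a_v^2\Big)^{1/2}\le\frac{\sqrt2\,[E]}{\theta}.
\]
We may thus replace $\cos z_v$, and then $\cos z_u$, by $\mu_x$, at a total cost $O(\theta[E])$. Integrating over $x$ and using $\theta\ge c$, we obtain
\[
\Gamma(\check\Sigma)-\Gamma(\Sigma)=-\frac{\theta^2}2\,a^TEa\int_0^1\mu_x^2\,\Gamma(\Sigma+xE)\rmd x+O(\theta[E]).
\]
The integral is at least $1/(2\e)$, and $|\check\sigma_m^2/\sigma_m^2-1|\asymp\theta^2|a^TEa|$. Now (b) follows from \eqref{eq:fit}.
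\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:stat}]
Let $r=n^{-\beta/(2\beta+1)}+\rho(\eps)$ and $m=\lceil r^{-1/\beta}\rceil$. Then $m^{-\beta}+\sqrt{m/n}\le Cr$ and $m\le C\rho(\eps)^{-1/\beta}$. Moreover, $\nu_d(m)\le Cm^{1/2-d_0}$ for all $d\ge d_0$.

If $d_0<0$, it follows that $\eta_m\le C\rho(\eps)$, and we apply Proposition~\ref{pr:clip} with $B=1$. If $d_0\ge0$, it follows that $\eps\nu_d(m)\le C\rho(\eps)$, while $\eta_m\le C\rho(\eps)\sqrt{\log(1/\eps)}$ is small. We then apply Proposition~\ref{pr:sharp}(b) and \eqref{eq:scale} to the estimator $\frac12+\log_2(\check\sigma_{2m}/\check\sigma_m)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:nonstat}]
The last assertion follows from Proposition~\ref{pr:sharp}(b) and \eqref{eq:scale} with $m=\lceil n^{1/(2\beta+1)}\rceil$. Assume now that $\eps\ge n^{-\gamma}$, and put $\zeta=(1-2\gamma-\gamma/\beta)/4>0$.

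\medskip\noindent
1) \emph{The case $d_0=1/2$.} Let $\ell_0=\lceil n^{\gamma/\beta}\rceil$ and $R=\lceil n^\zeta\rceil$. Consider the two pairs $(m,\ell)=(R\ell_0,\ell_0)$ and $(R^2\ell_0,R\ell_0)$. For both, $\ell^{-\beta}+\sqrt{m/n}\le C\eps$. When $d\ge1/2$, $\nu_d(m)^2$ is a concave function of $\log2m$ which vanishes at $0$. By Lemma~\ref{lem:var},
\[
s_m^2/\sigma^2_{m,\ell}\asymp\nu_d(m)^2/\nu_d(R)^2\le\log(2m)/\log(2R)\le C .
\]
Proposition~\ref{pr:sharp}(a) thus estimates both variances with relative error $O_P(\eps)$. By Lemma~\ref{lem:var}, their ratio is $R^{2d-1}(1+O(\eps))$. Taking logarithms and dividing by $2\log R$ gives an estimator of $d-1/2$ with error at most $C\eps/\log n$, with probability at least $3/4$.

\medskip\noindent
2) \emph{The case $d_0>1/2$.} We show that each outlier can affect only $O(\log\log n)$ of the $\log n$ available octaves. Discarding at most half of the data and doubling $\eps$, we may assume that $n$ is a power of two. Let $\Lambda=\log n$ and $H_i=d_i-1/2$. Let $R=2^r$ be the smallest power of two with $R\ge\Lambda^4$ and $R^{H_0}\ge\Lambda^2$, so that $r\asymp\log\log n$. Put
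\[
\mathcal J=\{j:\ n^{\gamma/\beta+\zeta}\le2^j\le n^{\gamma/\beta+3\zeta}\}.
\]
For $j\in\mathcal J$, write $m=2^j$, $\ell=2^{j-r}$ and $W_{j,t}=W^{m,\ell}_t$. Then $|\mathcal J|\asymp\Lambda$ and $\ell^{-\beta}+\sqrt{m/n}=o(\eps/\Lambda^2)$.

Given $H\in[H_0,H_1]$ and $\tau>0$, put $\tau_j=\tau2^{jH}$. Call $x\in\R^n$ \emph{$(H,\tau)$-regular} if
\begin{enumerate}
\item[(i)] $|D^h_t(x)|\le\Lambda\tau h^H$ whenever $1\le t<t+Kh\le n$;
\item[(ii)] for all $j\in\mathcal J$, all $0\le\theta\le1/\tau_j$ and all intervals $I\subset\{1,\dots,N\}$,
\[
\Big|\sum_{t\in I}\big\{\cos(\theta W_{j,t}(x))-\e^{-\theta^2\tau_j^2/2}\big\}\Big|\le\Lambda\sqrt{m|I|}+\eps|I|/\Lambda .
\]
\end{enumerate}
Take $H=d-1/2$ and $\tau^2=f^*(0)\kappa(d,R)R^{-2H}\asymp f^*(0)$. Lemma~\ref{lem:var} gives $s_h\le C\tau h^H$ and $\sigma^2_{m,\ell}=\tau_j^2(1+o(\eps/\Lambda))$. It also bounds the spectral density of $W_{j,\cdot}(X)$ by $Cm\tau_j^2$. By \eqref{eq:poincare}, each inequality in (i) and (ii), even with its right-hand side halved, fails for $X$ with probability at most $2\e^{-c\Lambda^2}$. Take a union bound with $\theta\tau_j$ in a grid of mesh $n^{-2}$, and use (i) to pass to the other values of $\theta$. This shows that $X$ is $(H,\tau)$-regular with probability tending to one, uniformly over $\mathcal M$.

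Let $\hat H$ be the infimum of the $H'$ such that, for some $\tau'$, an $(H',\tau')$-regular vector differs from $Y$ in at most $\eps n$ places. It is measurable, being an infimum over the sections of a $\sigma$-compact set. To bound the error of $\hat H+1/2$, it suffices to prove a deterministic statement: if $x$ is $(H,\tau)$-regular, $x'$ is $(H',\tau')$-regular, and the support $S$ of $u=x-x'$ has at most $2\eps n$ points, then
\begin{equation}\label{eq:pair}
|H-H'|\le C\eps r/\Lambda^2 .
\end{equation}

We use a Calder\'on--Zygmund decomposition of $S$. Let $E_i$ be the union of the dyadic subintervals of $\{1,\dots,n\}$ of length at least $2^i$ in which $S$ has density larger than $1/(8K^2)$. These sets decrease with $i$, and $|E_0|\le8K^2|S|\le C\eps n$. Put $\bar\tau_j=\max(\tau_j,\tau'_j)$.

Let $t\notin E_{j-r}$, and let $I$ be the dyadic interval of length $\ell$ containing $t$. At least $\ell/(4K)$ non-zero integers $h$ satisfy $t+h,\dots,t+Kh\in I$. Each point of $S\cap I$ belongs to at most $K$ of these progressions, and $K|S\cap I|\le\ell/(8K)$. So one progression avoids $S$. Applying (i) to $x$ and $x'$ along it, we get
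\begin{equation}\label{eq:small}
|u_t|\le2\Lambda\bar\tau_{j-r}\le2\Lambda R^{-H_0}\bar\tau_j\le2\bar\tau_j/\Lambda,\qquad t\notin E_{j-r}.
\end{equation}

Fix $j\in\mathcal J$ and $\theta=1/\bar\tau_j$, and let
\[
\delta_j=\big|\e^{-\theta^2\tau_j^2/2}-\e^{-\theta^2\tau_j'^2/2}\big|\asymp\min\{1,|\log(\tau_j/\tau_j')|\}.
\]
Let $T$ be the set of $t\le N$ such that $[t,t+2Km]$ meets $E_{j+r}$. It consists of at most $|E_{j+r}|/(Rm)$ intervals, and $|T|\le2|E_{j+r}|\le C\eps n\le N/2$. Apply (ii) to these intervals and to $\{1,\dots,N\}$. By the Cauchy--Schwarz inequality, the right-hand sides add up to at most
\[
C\big(\Lambda\eps n/\sqrt R+\Lambda\sqrt{mn}+\eps n/\Lambda\big)\le C\eps n/\Lambda .
\]
Comparing the resulting estimates for $x$ and $x'$ on the complement of $T$ gives
\[
\frac N2\,\delta_j\le\frac{C\eps n}\Lambda+\sum_{t\le N,\ t\notin T}\big|\cos(\theta W_{j,t}(x))-\cos(\theta W_{j,t}(x'))\big| .
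\]
The filter defining $W_{j,t}$ is supported on $K+1$ intervals of length $K\ell$, and the absolute values of its coefficients add up to at most $2^K$. The set $E_{j-r}\setminus E_{j+r}$ is a union of dyadic intervals of length $\ell$. Hence at most $(K+1)^2|E_{j-r}\setminus E_{j+r}|$ terms of the last sum involve a coordinate in this set. The other terms involve no coordinate in $E_{j-r}$. By \eqref{eq:small}, they add up to at most $2^{K+1}|S|/\Lambda$. Therefore
\[
\delta_j\le C\eps/\Lambda+C|E_{j-r}\setminus E_{j+r}|/n .
\]
A point of $E_0$ belongs to $E_{j-r}\setminus E_{j+r}$ for at most $2r$ values of $j$, so $\sum_{j\in\mathcal J}\delta_j\le C\eps r$. On the other hand, $\log(\tau_j/\tau_j')$ is affine in $j$ with slope $(H-H')\log2$. Thus $\delta_j\ge c\min(1,\Lambda|H-H'|)$ for at least a third of the $j\in\mathcal J$. Since $\eps r/\Lambda\to0$, \eqref{eq:pair} follows.
\end{proof}

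\begin{proof}[Proof of Theorem~\ref{th:eff}]
Write $\chi(y)=y^2-1-\chi_1(y)$, where $\chi_1(y)=(y^2-B^2)_+-\E(Z^2-B^2)_+$. Let $\Psi_1(\sigma)$ be the average of $\chi_1(W^{m,m}_t(X)/\sigma)$ over $t\le N$. Fix $M>0$ and put $\sigma_\pm=\sigma_m\exp(\pm M\sqrt{m/n})$. Since $B\to\infty$, the means of $\Psi_1(\sigma_\pm)$ are $o(\sqrt{m/n})$, and their variances are $o(m/n)$ by \eqref{eq:poincare}. By monotonicity, $\Psi_1=o_P(\sqrt{m/n})$ uniformly on $[\sigma_-,\sigma_+]$.

By Proposition~\ref{pr:clip}, this interval contains $\hat\sigma_m$ with probability close to one when $M$ is large. Using \eqref{eq:psi}, we obtain
\[
0=\tilde\Psi(\hat\sigma_m)=\hat\sigma^2_{\mathrm{CL},m}/\hat\sigma_m^2-1+o_P(\sqrt{m/n}).
\]
The same holds at scale $2m$, and the result follows on taking logarithms.
\end{proof}

\section{Technical lemmas}\label{sec:lem}

\begin{lemma}\label{lem:var}
There is a function $\kappa(d,R)\asymp R^{2d-1}\nu_d(R)^2$ such that, uniformly over $\mathcal M$ and $1\le\ell\le m$,
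\[
\sigma^2_{m,\ell}=f^*(0)\,\kappa(d,m/\ell)\,\ell^{2d-1}\{1+O(\ell^{-\beta})\},\qquad
\sigma^2_{m,\ell}\asymp f^*(0)\,m^{2d-1}\nu_d(m/\ell)^2 .
\]
The spectral density of $W^{m,\ell}(X)$ is at most $Cf^*(0)\max(m^{2d},\ell^{2d})\le Cm\sigma^2_{m,\ell}$. The case $\ell=1$ covers $D^m$ and $s_m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $f^*(0)=1$ and $R=m/\ell$. The spectral density in question is
\[
\langle m\lambda\rangle^{2K}\Big(\frac{\langle\ell\lambda\rangle}{\ell\la}\Big)^{2K}f(\lambda)\le C\,\frac{\min(1,m|\lambda|)^{2K}}{(1+\ell|\lambda|)^{2K}}\,|\lambda|^{-2d}\le C\max(m^{2d},\ell^{2d}).
\]
Put $h(\lambda)=(|\lambda|/\la)^{2K+2d}f^*(\lambda)$ for $|\lambda|<\pi$ and $h=0$ elsewhere. The change of variable $x=\ell\lambda$ gives
\[
\ell^{1-2d}\sigma^2_{m,\ell}=\frac1{2\pi}\int_\R\langle Rx\rangle^{2K}\langle x\rangle^{2K}|x|^{-2K-2d}\,h(x/\ell)\rmd x .
\]
Let $\kappa(d,R)$ be the right-hand side with $h$ replaced by $1$. The function $h$ is bounded, and $|h(\lambda)-1|\le C|\lambda|^\beta$ on $\R$. In particular $h\ge1/2$ on $[-c_0,c_0]$ for some $c_0\in(0,1]$. With or without the factor $h$, the region $|x|\le c_0$ contributes an amount of order
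\[
R^{2d-1}\int_0^{c_0R}\langle y\rangle^{2K}y^{-2d}\rmd y\asymp R^{2d-1}\nu_d(R)^2\ge c\max(1,R^{2d-1}).
\]
The region $|x|>c_0$ contributes $O(1)$, even with an additional factor $|x|^\beta$, because $2K+2d-\beta\ge2$. All the assertions follow.
\end{proof}

\begin{lemma}\label{lem:tv}
In the notation of Theorem~\ref{th:coupling}, let $f$ and $f+gf_0$ be admissible, with $g\ge0$. Then
\[
\mathrm{TV}(P_f,P_{f+gf_0})^2\le Cn\int g^2\Big(1+\frac1{n\la}\Big)^{2(d-k)} .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Let $\Gamma_0\le\Gamma\le\Gamma+E$ be the covariance matrices of the $n-k$ observed values of $\Delta^kX$ under $f_0$, $f$ and $f+gf_0$. Let $\mu_i\ge0$ be the eigenvalues of $\Gamma^{-1/2}E\Gamma^{-1/2}$. By Pinsker's inequality, the squared total variation is at most
\[
\sum_i\{\mu_i-\log(1+\mu_i)\}\le\sum_i\mu_i^2\le\|\Gamma_0^{-1/2}E\Gamma_0^{-1/2}\|_{\mathrm{HS}}^2 .
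\]
Put $s=k-d$ and $w=\la^{2s}$. Let $(p_i)$ be an orthonormal basis in $\mathrm L^2(w)$ of the polynomials in $\e^{\rmi\lambda}$ of degree less than $n-k$. The squared Hilbert--Schmidt norm equals $\sum_{i,j}|\int p_i\bar p_jgw|^2$. By Bessel's inequality, this is at most $\int g^2w\sum_i|p_i|^2$. It therefore suffices to show that, with $v(\lambda)=(\la+1/n)^s$, every polynomial $p$ of degree at most $n$ satisfies
\begin{equation}\label{eq:christoffel}
\sup\,v|p|\le C\sqrt n\,\Big(\int|p|^2w\Big)^{1/2}.
\end{equation}
This is a classical Christoffel function estimate (see \cite{MT}), and we include a proof. Using a smooth cutoff of the Fourier coefficients, write $p=p\star V$ with $|V(\lambda)|\le Cn(1+n\la)^{-|s|-1}$. Since $v(\lambda)\le v(y)(1+n\langle\lambda-y\rangle)^{|s|}$,
\[
v(\lambda)|p(\lambda)|\le Cn\int_{-\pi}^\pi\frac{v(y)|p(y)|}{1+n\langle\lambda-y\rangle}\rmd y .
\]
For small $c$, the region $|y|<c/n$ contributes at most $\frac12\sup v|p|$. Elsewhere $v^2\le Cw$, and the Cauchy--Schwarz inequality gives \eqref{eq:christoffel}.
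\end{proof}

The last lemma adapts the idea of reflection coupling \cite{LR}, with the scale playing the role of time.

\begin{lemma}\label{lem:shift}
Let $m=4^J$ with $J\ge1$, and $a_t=(1-|t-m|/m)_+$. There is a centered Gaussian vector $Z$, supported on $I=\{0,\dots,2m-1\}$, such that
\[
\Var\sum_tv_tZ_t\le\frac12\int\frac{|\hat v|^2}{\la}\qquad\text{and}\qquad|\E\,\partial_aF(y+Z)|\le\frac{Cm}{\sqrt J}
\]
for every finitely supported $v$, every $y$, and every $F$ as in the proof of Theorem~\ref{th:coupling}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
For $0\le i\le J$, let $l_i=4^{J-i}$. The tents of level $i$ are the functions $\psi(t)=(1-|t-t_0|/l_i)_+$ with $t_0=l_i,3l_i,\dots,2m-l_i$. The only tent of level $0$ is $a$. Let
\[
Z=c_0\Big(\sum_\psi\zeta_\psi\psi+\sum_{t\in I}\zeta_te_t\Big),
\]
where all the $\zeta$'s are independent standard Gaussian variables and $0<c_0\le1$.

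For a tent of level $i$, the quantity $\sum_tv_t\psi(t)$ is the average of the sums of $v$ over the $l_i$ windows of length $l_i$ that contain $t_0$. Distinct tents of the same level use distinct windows. By Jensen's inequality and Parseval's identity, level $i$ contributes at most $c_0^2\int|\hat v|^2\min\{l_i,4/(l_i\la^2)\}$ to the variance. The sum of these minima over $i$ is at most $C/\la$, and $1\le2/\la$. The first inequality therefore holds for a small absolute constant $c_0$.

Let $Z_1=Z-c_0\zeta_aa$ and $G(y)=\E F(y+Z_1)$. We shall prove that, for all $y$ and $|\mu|\le1/2$,
\begin{equation}\label{eq:shift}
|G(y+\mathbf 1_I+\mu a)-G(y)|\le Cm/\sqrt J .
\end{equation}
Comparing with the case $\mu=0$ and iterating, we deduce that $|G(y+\mu a)-G(y)|\le C(1+|\mu|)m/\sqrt J$ for all real $\mu$. The lemma then follows from the identity
\[
\E\,\partial_aF(y+Z)=c_0^{-1}\,\E\big[\zeta_a\{G(y+c_0\zeta_aa)-G(y)\}\big].
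\]

To prove \eqref{eq:shift}, we couple $Z_1$ with a copy $Z_1'$, one level at a time. For $0<h\le1/2$, there is a pair of standard Gaussian variables whose difference equals $h$ with probability $1/20$, equals $-h$ with probability $1/20$, and vanishes otherwise. Indeed, use $(U+h,U)$ and $(U,U+h)$ on the first two events, with $U$ uniform on $[0,1]$. The two remaining marginal measures are equal, and they are non-negative because the Gaussian density exceeds $1/10$ on $[0,3/2]$.

Start from the function $u_0=1+\mu a$ on the real interval $[0,2m]$, and write $w_i=\min(1,u_i)$. Given the previous levels, draw such a pair $(\zeta_\psi,\zeta'_\psi)$ independently for each tent $\psi$ of level $i$, with $h$ equal to half the minimum of $w_{i-1}$ on the support of $\psi$. Set
\[
u_i=u_{i-1}+c_0\sum_{\psi\text{ of level }i}(\zeta_\psi-\zeta'_\psi)\psi .
\]
Each of the two families $(\zeta_\psi)$ and $(\zeta'_\psi)$ is i.i.d.\ standard Gaussian. Since $|u_i-u_{i-1}|\le w_{i-1}/2$, the sequence $u_i(t)$ is a positive martingale and $w_i\ge w_{i-1}/2$. The slopes satisfy $|u_i'|\le|u'_{i-1}|+w_{i-1}/(2l_i)$, so $|u_i'|\le2w_i/l_i$ by induction. Hence $\log w_{i-1}$ varies by at most $1$ on the support of a tent of level $i$.

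Call level $i$ \emph{good} for $t\in I$ if $\psi(t)\ge1/2$ for some tent of that level. At a good level, $u_i(t)$ moves up or down, each with probability $1/20$, by an amount between $c_0w_{i-1}(t)/(4\e)$ and $w_{i-1}(t)/2$. Level $i$ is good whenever the $(i+1)$-th digit of $t/(2m)$ in base $4$ is $1$ or $2$. For $t$ uniform on $I$, the first $J$ digits are independent and uniform. By Chebyshev's inequality, all but $Cm/J$ points of $I$ have at least $J/4$ good levels.

Fix such a point and omit it from the notation. Let $T=\sqrt J$ and
\[
\phi(u)=\int_0^{T+1}\frac{\min(u,x)}{\min(1,x)}\rmd x .
\]
This function is non-negative and concave, $\phi(u_0)\le CT$, and $\phi''(u)=-1/\min(1,u)$ on $(0,T+1)$. Thus $\E\phi(u_i)$ is non-increasing. At a good level, it decreases by at least $c\,\E[w_{i-1}\mathbf 1\{u_{i-1}\le T\}]$. So this last expectation is at most $CT/J$ for some $i$. Also, $\P(u_{i-1}>T)\le3/(2T)$, and $\E w_i$ is non-increasing by concavity. Therefore $\E w_J\le C/\sqrt J$.

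Finally, given $u_J$, couple the white noise terms at each $t\in I$ so that $u_J(t)+c_0\zeta_t=c_0\zeta'_t$ with maximal probability. The probability of failure is at most $Cw_J(t)$. We obtain $\E\|\mathbf 1_I+\mu a+Z_1-Z_1'\|_0\le Cm/\sqrt J$, which implies \eqref{eq:shift}.
\end{proof}

\end{document}
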